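# On the Value of Memory in Risk-Averse Multistage Capacity Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the risk-averse multistage capacity planning model of Yu and Shen when demand is driven by a Markov chain with at most $S$ states in each of $T$ periods. Optimal allocations depend on the installed capacity, and hence on the whole history. We ask how much is lost when they may depend only on the current transition of the chain. For the linear programming (LP) relaxation, the worst-case cost ratio is
$$\Theta\big(\min\{T,\ \log(ST),\ S\log(2S)\}\big).$$
The loss therefore stops growing with the horizon and saturates at order $S\log S$, without any mixing assumption. Under stagewise independence the worst-case ratio is exactly 2. The same characterization holds for integer capacities, up to an additive cost of one unit of capacity per facility. We also give a horizon-free integer bound without that term. A single LP of polynomial size yields a plan with the optimal-order guarantee, although the scenario tree can be exponentially large.

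**Keywords:** multistage stochastic programming; capacity planning; scenario lattice; expected conditional risk measures; approximation algorithms

## 1 Introduction

Capacity planning decides when and where to install resources, such as charging stations or production tools, that must then be maintained. Under uncertain demand, the multistage formulation is written on a scenario tree whose size grows exponentially with the horizon. The demand model is often much smaller, for example a Markov chain with a few states. The tree is still needed, because two histories that reach the same state can leave different capacities behind.

Huang and Ahmed (2009) bounded the value of multistage over two-stage planning, and Yu and Shen (2024) did so under expected conditional risk measures (ECRMs). The lower bound of Yu and Shen takes the allocations of a two-stage solution and installs, along each path, the running maximum of the capacity they require. Under Markovian demand, these allocations can be chosen to depend only on the current transition. We call such a plan *memoryless*. In their experiments the bound is nearly exact, especially under stagewise independence. This suggests our question: **how far can the best memoryless plan be from the multistage optimum, and does the loss grow with the horizon?**

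The closest modeling work is by Castro, Bodur and Song (2022). They tie integer decisions to the last one or two states of a Markov chain and assess the loss computationally. A memoryless plan is also a universal solution in the sense of stochastic covering. Grandoni et al. (2013) compare universal solutions with the hindsight optimum and obtain logarithmic ratios under independence. Adamczyk et al. (2017) approximate the best universal solution. Our benchmark is the best nonanticipative policy.

On the algorithmic side, the sampling schemes of Swamy and Shmoys (2012) are polynomial for a fixed number of stages. Bounds for stochastic dual dynamic programming are exponential in the state dimension, here the number of facilities (Lan, 2022; Leclère, 2026). The methods of Cetin, Chen and Goldberg (2025) and Zhang and Jaillet (2025) allow general dependence, with an additive error proportional to $T$ for normalized data.

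We make three contributions. First, we determine the worst-case loss of memoryless plans up to absolute constants, for all $S$ and $T$. Second, we bound the loss in the integer model by a function of $S$ alone, with the sharp value 2 under stagewise independence. Third, we compute a plan with the optimal-order guarantee in polynomial time. To our knowledge, no polynomial-time constant-factor guarantee was known when both the horizon and the number of facilities are unrestricted, even for the LP relaxation under stagewise independence.

Several ingredients have precedents. Kesselheim et al. (2026) control running maxima of conditional expectations by truncation and Doob's inequality. Our two logarithmic upper bounds follow that pattern in reversed time. Replacing the history by an independent sample is familiar from boosted sampling (Gupta et al., 2004) and from adaptivity gaps (Bradac, Singla and Zuzic, 2019). Sonin (2008) surveys other horizon-free phenomena for chains with boundedly many states. The main new steps here are the removal of the horizon from the upper bound and the matching $S\log S$ construction.

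Section 2 formulates the models, Section 3 states the bounds, Section 4 gives the algorithm, and Section 5 concludes. Proofs are in Appendices A and B. Maxima, ceilings and inequalities of vectors are componentwise.

## 2 Problem Formulations

There are $T\ge2$ periods, $M$ facilities and $N$ customer sites. In period $t$, one unit of capacity at facility $i$ costs $f_{ti}\ge0$ to maintain and serves $h_{ti}>0$ units of demand. Serving one unit of demand at site $j$ from facility $i$ costs $c_{tij}\ge0$. For an allocation $y$, put $(A_ty)_j=\sum_i y_{ij}$ and $(B_ty)_i=\sum_j y_{ij}/h_{ti}$. Let $\Delta=\sum_{t,i}f_{ti}$.

### 2.1 Scenario Lattice Representation

A *lattice of width $S$* has disjoint state sets $\mathcal S_0=\{o\},\mathcal S_1,\dots,\mathcal S_T$, each of size at most $S$, and finite arc sets $\mathcal E_1,\dots,\mathcal E_T$. An arc $e\in\mathcal E_t$ leads from $e^-\in\mathcal S_{t-1}$ to $e^+\in\mathcal S_t$. It has a transition probability $q_e>0$ and a demand vector $d_e\ge0$. The first period has a single arc. The planner observes the random path $s_0,e_1,s_1,\dots,e_T,s_T$ one arc at a time. Let $\pi_v>0$ be the probability of visiting state $v$, and let $\pi_{\min}=\min_v\pi_v$.

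Parallel arcs are allowed, so $S=1$ describes stagewise-independent demand with any finite number of outcomes. The transition probabilities may vary arbitrarily over time.

The nodes $n\in\mathcal T_t$ of the scenario tree are the paths of length $t_n=t$ from $o$, with probabilities $p_n$. We write $ne$ for the extension of $n$ by the arc $e$, and $\mathbb P(\cdot\mid v)$ for conditioning on a visit to $v$.

### 2.2 Risk-Averse Multistage, Two-Stage and Memoryless Programs

Let $x_n$ be the capacity bought at node $n$, and let $X_n$ be the installed capacity, which is initially zero. The period cost at $n\in\mathcal T_t$ is $g_t=f_t^{\mathsf T}X_n+c_t^{\mathsf T}y_n$. For $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$, let $\rho_t=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t}$. This risk measure is monotone, convex, translation invariant and at least the expectation. The multistage model of Yu and Shen is
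$$
\begin{aligned}
z^{MS}=\min\ &\sum_{t=1}^T\mathbb E\big[\rho_t(g_t\mid e_1,\dots,e_{t-1})\big]\\
\text{s.t. }\ &A_ty_{ne}=d_e,\qquad B_ty_{ne}\le X_{ne}=X_n+x_{ne},\\
&x_{ne}\in\mathbb Z_+^M,\quad y_{ne}\ge0\qquad(ne\in\mathcal T_t,\ 1\le t\le T).
\end{aligned}\tag{1}
$$
The two-stage model, with value $z^{TS}$, also requires $x_n$ to depend only on $t_n$. The **memoryless model**, with value $z^{ML}$, instead requires $y_{ne}$ to depend only on $e$. A subscript $LP$ denotes the LP relaxation.

**Proposition 1.** We have $z^{MS}\le z^{ML}\le z^{TS}$ and $z^{ML}\le z^{ML}_{LP}+\Delta$.

The value of multistage planning, $z^{TS}-z^{MS}$, thus has two parts. The part $z^{TS}-z^{ML}$ comes from buying capacity only when it is needed. The part $z^{ML}-z^{MS}$ is the *value of memory*. Let $\gamma(S,T)$ be the least constant such that $z^{ML}_{LP}\le\gamma(S,T)\,z^{MS}_{LP}$ for all instances of width $S$ with $T$ periods.

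## 3 Value of Memory in Risk-Averse Capacity Planning

### 3.1 A Substructure Problem on the Lattice

A *lattice plan* assigns a base capacity $b_v\ge0$ to each state outside $\mathcal S_T$. It assigns an additional purchase $a_e\ge0$ and an allocation $y_e\ge0$ to each arc, subject to
$$A_ty_e=d_e,\qquad B_ty_e\le b_{e^-}+a_e\qquad(e\in\mathcal E_t).$$
Installing $\max_{r<t}b_{s_r}+\sum_{r\le t}a_{e_r}$ by period $t$ gives a feasible solution of the memoryless relaxation. By translation invariance, its objective value is
$$
\Psi=\sum_{t=1}^T\mathbb E\Big[f_t^{\mathsf T}\max_{r<t}b_{s_r}+f_t^{\mathsf T}\sum_{r<t}a_{e_r}+\rho_t\big(f_t^{\mathsf T}a_{e_t}+c_t^{\mathsf T}y_{e_t}\mid s_{t-1}\big)\Big].\tag{2}
$$
Let $\Psi^*$ be the minimum of (2), so that $z^{ML}_{LP}\le\Psi^*$.

We obtain lattice plans by replacing the true history with a substitute. For each state $v\notin\mathcal S_T$, let $Q_v$ be a distribution on the nodes that end at $v$. Write $Q_v(m)$ for the probability that a node drawn from $Q_v$ begins with the path $m$.

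**Proposition 2.** Let $(Q_v)$ be a possibly random family, independent of the demand path. Suppose that
$$\mathbb E\,Q_v(n)\le\kappa\,\mathbb P(n\mid v)\quad\text{for all $v$ and all $n$ ending at $v$},\tag{3}$$
$$\mathbb E\max_{t_m\le t<T}Q_{s_t}(m)\le\Gamma p_m\quad\text{for all $m$ with }1\le t_m<T.\tag{4}$$
Then $\Psi^*\le(\kappa+\Gamma)z^{MS}_{LP}$. If every $Q_v$ is a point mass, then also $z^{ML}\le(\kappa+\Gamma)z^{MS}$.

Condition (3) says that substitutes resemble true histories. Condition (4) limits how much the real path pays for a purchase made in a substitute history.

### 3.2 Lower Bounds

**Theorem 1.** For every choice of risk parameters, there are instances with the following properties.

1. For each $M\ge2$: $S=1$, $T=3$ and $z^{ML}_{LP}/z^{MS}\ge2-1/M$.
2. For each $D\ge1$: $S=2^D$, $T=D+3$ and $z^{ML}_{LP}/z^{MS}\ge(D+1)/2$.
3. For each sufficiently large $D$: $S=D+1$, $T\le3D^{2D}+2$ and
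$$z^{ML}_{LP}/z^{MS}\ge \tfrac1{64}D\big(\lfloor\tfrac12\log_2D\rfloor-1\big).$$

Part 3 nests $D$ time scales, each of which needs only one extra state. The capacity inherited from each scale behaves like a truncated St. Petersburg variable, which contributes the factor $\log D$.

### 3.3 Upper Bounds

**Theorem 2.** Every instance satisfies $z^{ML}_{LP}\le\Psi^*\le\bar\gamma\,z^{MS}_{LP}$, where
$$\bar\gamma=\min\Big\{T,\ \ 2+\ln\frac1{\pi_{\min}},\ \ 4+2\ln(2ST),\ \ 2+4S\big(1+\ln(32S^3)\big)\Big\}.$$

The last term depends on $S$ alone. To prove it, we discard at each state a set of histories of conditional probability at most one half. The conditional probabilities of a fixed past state that remain relevant then lie in at most $2S$ ranges. Each range costs $O(\log(2S))$ by Doob's inequality.

**Corollary 1.** With absolute constants, for all $S\ge1$ and $T\ge2$,
$$\gamma(S,T)=\Theta\big(\min\{T,\ \log(ST),\ S\log(2S)\}\big).$$
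Moreover, $\gamma(1,T)=2$ for $T\ge3$. Both statements also hold for the least constant $\gamma$ in the integer inequality $z^{ML}\le\gamma z^{MS}+\Delta$.

### 3.4 Integer Capacities

The term $\Delta$ is the rounding loss in Proposition 4 of Yu and Shen (2024). It can dominate when capacity units are large relative to demand. The next bound avoids it.

**Theorem 3.** If $S=1$, then $z^{ML}\le2z^{MS}$. For every $S$, we have $z^{ML}\le9S^{10S+3}z^{MS}$.

The constant 2 is sharp by Theorem 1. We do not claim that the second bound is sharp.

## 4 Approximation Algorithm

The substitute histories are needed only in the analysis, because (2) can be minimized directly.

**Algorithm 1.**

1. Compute a lattice plan $(b,a,y)$ that minimizes (2), and set $X_0=0$.
2. In period $t$, observe $e_t$, raise the capacity to $X_t=\max\{X_{t-1},\lceil B_ty_{e_t}\rceil\}$, and use the allocation $y_{e_t}$.

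Step 2 is the running-maximum rule of Yu and Shen (2024, Proposition 2).

**Theorem 4.** Step 1 is an LP with $O\big(M(N+ST)\sum_t|\mathcal E_t|\big)$ variables and constraints. Algorithm 1 gives a feasible solution of (1) with objective value at most
$$\Psi^*+\Delta\le\bar\gamma\,z^{MS}_{LP}+\Delta.$$
Without the ceilings, it is a $\bar\gamma$-approximation for the LP relaxation. In particular, the factor is 2 under stagewise independence.

This also bounds the value of multistage planning without constructing the tree:
$$z^{TS}-\Psi^*-\Delta\ \le\ z^{TS}-z^{MS}\ \le\ z^{TS}-\Psi^*/\bar\gamma .$$

## 5 Conclusion

The relative value of memory is controlled by the width of the demand lattice. As the horizon grows, its worst case saturates at order $S\log S$, whatever the numbers of facilities and sites. A polynomial-size LP attains this order.

Three questions remain open. Without the additive term, the integer ratio is only located between $\Omega(S\log S)$ and $S^{O(S)}$. Our $S\log S$ instances use time-varying unit sizes and nonmetric costs, so stationary metric instances may behave better. Finally, Theorem 1 limits memoryless plans, and other polynomial-time policies may achieve smaller factors.

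## References

- Adamczyk, M., Grandoni, F., Leonardi, S., Włodarczyk, M. (2017). When the optimum is also blind: a new perspective on universal optimization. *ICALP*.
- Alaei, S., Fu, H., Haghpanah, N., Hartline, J., Malekian, A. (2012). Bayesian optimal auctions via multi- to single-agent reduction. *EC*.
- Bradac, D., Singla, S., Zuzic, G. (2019). (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*.
- Castro, M., Bodur, M., Song, Y. (2022). Markov chain-based policies for multi-stage stochastic integer linear programming with an application to disaster relief logistics. arXiv:2207.14779.
- Cetin, S., Chen, Y., Goldberg, D. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- Grandoni, F., Gupta, A., Leonardi, S., Miettinen, P., Sankowski, P., Singh, M. (2013). Set covering with our eyes closed. *SIAM J. Comput.* 42.
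- Gupta, A., Pál, M., Ravi, R., Sinha, A. (2004). Boosted sampling: approximation algorithms for stochastic optimization. *STOC*.
- Huang, K., Ahmed, S. (2009). The value of multistage stochastic programming in capacity planning under uncertainty. *Oper. Res.* 57.
- Kesselheim, T., Molinaro, M., Patton, K., Singla, S. (2026). Online algorithms via minimax and posterior matching. arXiv:2608.01616.
- Lan, G. (2022). Complexity of stochastic dual dynamic programming. *Math. Program.* 191.
- Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
- Sonin, I. (2008). The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4.
- Swamy, C., Shmoys, D. (2012). Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* 41.
- Yu, X., Shen, S. (2024). On the value of risk-averse multistage stochastic programming in capacity planning. arXiv:2411.01370.
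- Zhang, J., Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendix A. Proofs of the Upper Bounds

**Proof of Proposition 1.** The first inequality is immediate. Given optimal two-stage capacities, the feasible allocations at $ne$ depend only on $e$. Choosing a cheapest one for each arc increases no $g_t$, so $z^{ML}\le z^{TS}$. In a fractional solution, replacing every $X_n$ by $\lceil X_n\rceil$ preserves feasibility and increases $g_t$ by at most $\sum_if_{ti}$. ∎

**Proof of Proposition 2.** Take a feasible solution of the relaxation of (1), with value $z$. For $n\in\mathcal T_{t-1}$, let $\varrho(n)\ge0$ be the value of $\rho_t$ on the function $e\mapsto f_t^{\mathsf T}x_{ne}+c_t^{\mathsf T}y_{ne}$. Translation invariance gives $z=\sum_t(U_t+V_t)$, where
$$U_t=\sum_{1\le t_m<t}p_mf_t^{\mathsf T}x_m,\qquad V_t=\sum_{n\in\mathcal T_{t-1}}p_n\varrho(n).$$
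For each arc $e$ leaving $v$, define
$$(b_v,a_e,y_e)=\sum_{n\text{ ending at }v}Q_v(n)\,(X_n,x_{ne},y_{ne}).$$
Averaging the constraints of (1) shows that this is a lattice plan. We bound the three period-$t$ terms of (2), in expectation over $Q$.

Since $b_v=\sum_mQ_v(m)x_m$, condition (4) bounds the first term by $\Gamma U_t$. Condition (3) gives $\mathbb E a_{e_r}\le\kappa\sum_{m\in\mathcal T_r}p_mx_m$, so the second is at most $\kappa U_t$. All nodes ending at $v$ have the same law for the next arc. Convexity therefore bounds the risk at $v$ by $\sum_nQ_v(n)\varrho(n)$, and (3) bounds the third term by $\kappa V_t$.

Hence some realization has $\Psi\le(\kappa+\Gamma)z$. If the initial solution is integral and each $Q_v$ is a point mass, then $b$ and $a$ are integral. ∎

### A.1 Two Lemmas

For $u\in\mathcal S_r$ and $v\in\mathcal S_t$ with $r\le t$, define
$$\mu_v(u)=\mathbb P(s_r=u\mid v),\qquad \bar\mu_t(u)=\max_{v\in\mathcal S_t}\mu_v(u).$$
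For $r<T$, let $Z_u=\max_{r\le t<T}\mu_{s_t}(u)$. The Markov property gives, for $r\le j\le t$ and any node $m$ ending at $u$,
$$\mu_v(u)=\sum_{w\in\mathcal S_j}\mu_v(w)\mu_w(u),\qquad \mathbb P(m\mid v)=\frac{p_m}{\pi_u}\,\mu_v(u).\tag{5}$$
In particular, $\bar\mu_t(u)$ is nonincreasing in $t$. Also, $\mu_{s_t}(u)$ is a martingale with mean $\pi_u$ as $t$ decreases. Both parts of the first lemma are forms of Doob's inequality.

**Lemma 1.** (a) We have $\mathbb P(Z_u\ge z)\le\pi_u/z$ for $z>0$. Consequently, for $0<z_0\le z_1$,
$$\mathbb E\big[\min\{Z_u,z_1\}\,\mathbf 1\{Z_u\ge z_0\}\big]\le\pi_u\big(1+\ln(z_1/z_0)\big).$$
(b) For $v\in\mathcal S_t$ and $\delta>0$,
$$\mathbb P\big(\mu_v(s_r)<\delta\bar\mu_t(s_r)\text{ for some }r\le t\ \big|\ v\big)\le\delta S.$$

*Proof.* (a) Partition $\{Z_u\ge z\}$ according to the last $t<T$ with $\mu_{s_t}(u)\ge z$ and the state $s_t$. Each part depends only on $s_t,\dots,s_T$. Given any part, the event $s_r=u$ therefore has probability at least $z$. Summing gives the tail bound. The expectation equals $z_0\mathbb P(Z_u\ge z_0)+\int_{z_0}^{z_1}\mathbb P(Z_u\ge z)\,dz$.

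(b) Fix $v'\in\mathcal S_t$. Consider the nodes $m$ with $t_m\le t$ whose last state $u$, and no earlier state, satisfies $\mu_v(u)<\delta\mu_{v'}(u)$. None is a prefix of another. By (5), $\sum_m\mathbb P(m\mid v)\le\delta\sum_m\mathbb P(m\mid v')\le\delta$. Now sum over $v'$. ∎

Fix $0<\theta\le1/S$, and for $r\le t$ let
$$H_t(r)=\{w\in\mathcal S_r:\bar\mu_t(w)\ge\theta\}.$$
The second lemma is the step that removes the horizon. Intervals below consist of integers.

**Lemma 2.** There are sets $K_r\subseteq[r,T]$ and $C_t\subseteq[0,t]$, each of size at most $2S$, with $T\in K_r$ and $t\in C_t$, that have the following properties. For $r\le t$, put
$$k=k(r,t)=\min\{j\in K_r:j\ge t\},\qquad\sigma=\sigma(r,t)=\min\{j\in C_t:j\ge r\}.$$
(a) We have $H_t(\sigma)=H_k(\sigma)$, and $k(j,t)=k$ for all $j\in[r,\sigma]$.

(b) The set $C_t\cap[0,r)$ and the values $k(j,t)$ for $j\le r$ depend on $t$ only through $k(r,t)$.

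*Proof.* For fixed $r$, the sets $H_t(r)$ are nonempty and shrink as $t$ grows. So $[r,T]$ splits into at most $S$ maximal intervals on which $H_t(r)$ is constant. Set $K_{T+1}=\emptyset$. For $r=T,\dots,0$, obtain $K_r$ from $K_{r+1}\cup\{r\}$ by keeping only its first and last elements in each of these intervals. Then $|K_r|\le2S$ and $r,T\in K_r$. Define
$$C_t=\{t\}\cup\{j<t:k(j,t)\ne k(j+1,t)\}.$$
As $j$ decreases from $t$, the value $k(j,t)$ is nondecreasing and stays in $K_t$. Hence $|C_t|\le2S$.

(a) The second claim follows from the definition of $\sigma$. If $\sigma=t$, then $k=t$ and the first claim is trivial. Otherwise, $k(\sigma+1,t)$ was deleted when $K_\sigma$ was formed. It lay strictly between the two kept elements $k'<k''$ of one interval. Either $k'=\sigma$ or $k'\in K_{\sigma+1}$, and in both cases $k'<t$. Thus $k=k(\sigma,t)=k''$, and $t$ lies in the same interval as $k$.

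(b) For $j\le r$ we have $K_j\cap[r,T]\subseteq K_r$. Therefore $k(j,t)$ is the least element of $K_j$ that is at least $k(r,t)$. These values determine $C_t\cap[0,r)$. ∎

### A.2 Proof of Theorem 2

We apply Proposition 2. Fix $m\in\mathcal T_r$ ending at $u$, where $1\le r<T$.

*The first two bounds.* Take $Q_v=\mathbb P(\cdot\mid v)$, so that $\kappa=1$. By (5), the left side of (4) is $(p_m/\pi_u)\mathbb EZ_u$. Bounding the maximum by a sum gives $\mathbb EZ_u\le(T-1)\pi_u$. Lemma 1(a) also gives
$$\mathbb EZ_u\le\int_0^1\min\{1,\pi_u/z\}\,dz=\pi_u\big(1+\ln(1/\pi_u)\big).$$

*The third bound.* For $v\in\mathcal S_t$, obtain $Q_v$ by conditioning $\mathbb P(\cdot\mid v)$ on the event that $\mu_v(s_j)\ge1/(2ST)$ for all $1\le j\le t$. This event has probability at least $1/2$ by a union bound. So $\kappa=2$, and
$$Q_v(m)\le\frac{2p_m}{\pi_u}\,\mu_v(u)\,\mathbf 1\{\mu_v(u)\ge1/(2ST)\}.$$
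Lemma 1(a) with $z_1=1$ gives $\Gamma=2+2\ln(2ST)$.

*The fourth bound.* Let $\delta=1/(4S)$, and apply Lemma 2 with $\theta=1/(8S^2)$. For $v\in\mathcal S_t$, obtain $Q_v$ by conditioning $\mathbb P(\cdot\mid v)$ on the two events
$$\mu_v(s_j)\ge\delta\bar\mu_t(s_j)\ \text{ for all }j\le t,\qquad\quad\mu_v(s_j)\ge\theta\ \text{ for all }j\in C_t.$$
The first fails with probability at most $1/4$ by Lemma 1(b). The second fails with probability at most $2S\cdot S\theta=1/4$. So $\kappa=2$.

Suppose that $Q_v(m)>0$, and let $k=k(r,t)$ and $\sigma=\sigma(r,t)$. The first event gives
$$\mu_v(u)\ge\delta\bar\mu_t(u)\ge\delta\bar\mu_k(u).$$
The second gives
$$Q_v(m)\le\frac{2p_m}{\pi_u}\sum_{w\in\mathcal S_\sigma:\ \mu_v(w)\ge\theta}\mu_v(w)\mu_w(u).$$
Each $w$ in this sum belongs to $H_t(\sigma)=H_k(\sigma)$, so (5) yields $\bar\mu_k(u)\ge\theta\mu_w(u)$. The sum is therefore at most $\min\{\mu_v(u),\bar\mu_k(u)/\theta\}$. Since $k\in K_r$ whatever the value of $t$,
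$$\max_{r\le t<T}Q_{s_t}(m)\le\frac{2p_m}{\pi_u}\sum_{k\in K_r}\min\Big\{Z_u,\frac{\bar\mu_k(u)}\theta\Big\}\,\mathbf 1\{Z_u\ge\delta\bar\mu_k(u)\}.$$
Here $\bar\mu_k(u)\ge\pi_u>0$ and $1/(\theta\delta)=32S^3$. Applying Lemma 1(a) to each of the at most $2S$ terms gives $\Gamma=4S(1+\ln(32S^3))$. ∎

### A.3 Proof of Theorem 3

If $S=1$, draw one independent copy of the demand path. For $v\in\mathcal S_t$, let $Q_v$ be the point mass at its first $t$ arcs. Then (3) and (4) hold with $\kappa=\Gamma=1$.

For general $S$, apply Lemma 2 with $\theta=S^{-2S}$.

*Step 1: coupled substitutes.* For $v\in\mathcal S_t$, choose a most likely sequence of states $(w^v_j)_{j\in C_t}$ under $\mathbb P(\cdot\mid v)$. The event $\Sigma_v$ that all of them are visited has conditional probability at least $\theta$.

For $1\le r\le t$, the *type* of $v$ at time $r$ consists of $k(r,t)$ and the list $(w^v_j)_{j\in C_t,\,j<r}$. For a type $\tau$, let $\Sigma_\tau$ be the event that its listed states are visited. By Lemma 2(b), there are at most $2S/\theta$ types at each time, and a type determines the types at all earlier times.

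For each time $r$, type $\tau$ at time $r$, and state $u\in\mathcal S_r$ with $\mathbb P(\Sigma_\tau\mid u)>0$, independently draw an arc from $\mathbb P(e_r\in\cdot\mid u,\Sigma_\tau)$. Build a path $n_v$ backward from $v$. At each time, use the arc drawn for the current state and the type of $v$ at that time. By the Markov property, $n_v$ has law $\mathbb P(\cdot\mid v,\Sigma_v)$. Let $Q_v$ be the point mass at $n_v$. Then (3) holds with $\kappa=1/\theta$.

*Step 2: the contribution of one type to (4).* Fix $m\in\mathcal T_r$ ending at $u$, and a type $\tau$ at time $r$ with first component $k$. For $v\in\mathcal S_t$ of this type, let $\sigma=\sigma(r,t)$ and $w(v)=w^v_\sigma$. Since $\theta\le\mathbb P(\Sigma_v\mid v)\le\mu_v(w(v))\,\mathbb P(\Sigma_\tau\mid w(v))$, Lemma 2(a) gives
$$\mu_v(w(v))\ge\theta,\qquad\mathbb P(\Sigma_\tau\mid w(v))\ge\theta,\qquad w(v)\in H_k(\sigma).\tag{6}$$
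The same lemma shows that $v$ has type $\tau$ throughout $[r,\sigma]$. So the prefix of $n_v$ ending at $w=w(v)$ depends on $v$ only through $w$. Call it $n(w)$; its law is $\mathbb P(\cdot\mid w,\Sigma_\tau)$. If it passes through another such state $w'$, then $n(w')$ is a prefix of it.

Condition on the demand path. Let $W$ be the set of states $w(v)$ for the states $v$ of type $\tau$ on that path, and treat $W$ as fixed. Let $F_w$ be the event that a path begins with $m$ and first meets $W$ at $w$. If one of these paths $n_v$ begins with $m$, then $n(w)$ satisfies $F_w$ for some $w\in W$. By (6), this has probability at most
$$\frac1\theta\sum_{w\in W}\mathbb P(F_w\mid w)\le\frac1{\theta^2}\sum_{v'\in\mathcal S_k}\sum_{w\in W}\mathbb P(F_w\mid v')\le\frac{S}{\theta^2}\,\frac{p_m}{\pi_u}\max_{w\in W}\mu_w(u).\tag{7}$$
For the last step, note that the events $F_w$ are disjoint, and condition on the last visit to $W$. An empty maximum is zero.

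*Step 3: averaging over the demand path.* Let
$$Z^*=\max\{\mu_{s_j}(u):r\le j\le k,\ s_j\in H_k(j)\}.$$
For $z\ge0$, condition on the last state $v$ of type $\tau$ on the demand path with $\mu_{w(v)}(u)>z$, if there is one. By (6), the path then visits $w(v)$ with probability at least $\theta$, and in that case $Z^*>z$. Hence $\mathbb E\max_{w\in W}\mu_w(u)\le\mathbb EZ^*/\theta$.

Scan $j=k,k-1,\dots,r$. Call $j$ a *record* if $s_j\in H_k(j)$ and $\mu_{s_j}(u)$ is positive and at least twice its value at the previous record, if any. Define
$$\phi(j,z)=\sum_{v'\in\mathcal S_k}\sum_{w\in\mathcal S_j}\mu_{v'}(w)\min\{\mu_w(u)/z,1\}\in[0,S].$$
This function is nonincreasing in $z$. It is nondecreasing in $j$ by (5) and Jensen's inequality. At a record $j$ with value $z$, the terms with $w=s_j$ show that $\phi(j,2z)\le\phi(j,z)-\theta/2$. So there are at most $2S/\theta$ records.

By optional stopping, the value at the $i$th record, taken as zero if there is none, has mean at most $\pi_u$. Since $Z^*$ is at most twice the sum of the record values, $\mathbb EZ^*\le4S\pi_u/\theta$.

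Taking expectations in (7) and summing over types gives (4) with $\Gamma=8S^3\theta^{-5}$. Thus $\kappa+\Gamma\le9S^{10S+3}$, and Proposition 2 applies. ∎

### A.4 Proof of Theorem 4

The second term of (2) is linear. The third is linearized by the formula
$$\mathrm{CVaR}_\alpha(g)=\min_\eta\big\{\eta+\mathbb E(g-\eta)_+/(1-\alpha)\big\},$$
with one new variable per state and one per arc.

For the first term, we track the state at which the running maximum is attained, much as in the token-passing formulation of Alaei et al. (2012). Fix a facility and omit its index. For $w\in\mathcal S_r$ and $v\in\mathcal S_t$ with $r\le t<T$, impose
$$\Lambda_{wv}\ge f_{t+1}b_w+\sum_{e:\,e^-=v}q_e\max\{\Lambda_{we^+},\Lambda_{e^+e^+}\},$$
where $\Lambda_{wv}=0$ for $v\in\mathcal S_T$. Each maximum needs one auxiliary variable. By backward induction, the least solution is
$$\Lambda_{wv}=\sum_{j=t}^{T-1}f_{j+1}\,\mathbb E\big[\max\{b_w,b_{s_{t+1}},\dots,b_{s_j}\}\mid v\big].$$
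Indeed, for fixed $v$ this expression is a nondecreasing function of $b_w$, so it commutes with the maximum in the recursion. Summing $\Lambda_{oo}$ over facilities gives the first term of (2). Counting variables and constraints gives the stated size.

Finally,
$$\max_{r\le t}B_ry_{e_r}\le\max_{r<t}b_{s_r}+\sum_{r\le t}a_{e_r}.$$
So Algorithm 1 costs at most $\Psi^*$ without ceilings and at most $\Psi^*+\Delta$ with them. Now apply Theorem 2. ∎

## Appendix B. Instances Attaining the Bounds

In all three instances, period 1 has no demand and maintenance is charged only in the last period. Unless stated otherwise, unit sizes are 1 and operating costs are 0.

The ECRM of any plan is at least its expected cost. For the multistage plans we exhibit, each period cost is known one period in advance, so their ECRM equals their expected cost. It therefore suffices to compare expectations.

We also forbid some facility–site links. The risk-neutral memoryless relaxation remains a feasible LP, so by LP duality a sufficiently large finite cost on these links gives the same value.

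### B.1 Proof of Theorem 1, Parts 1 and 2

*Part 1.* There are $M$ facilities, each with maintenance cost 1. In period 2, a uniformly random site $i\le M$ has unit demand, which only facility $i$ can serve. In period 3, site $M+1$ has unit demand, which any facility can serve. Reusing facility $i$ gives total cost 1. A memoryless plan uses a fixed probability vector $y$ in period 3, and pays at least $\mathbb E(2-y_i)=2-1/M$.

*Part 2.* The facilities are the words in $\{0,1\}^D$, each with maintenance cost 1. The sites are the binary words of length at most $D$. Period 2 has no demand and moves to a uniformly random state $\omega\in\{0,1\}^D$. In each of the next $D+1$ periods, the single arc leaving a word $a$ deletes its last letter, if any, and has unit demand at site $a$. Only facilities with prefix $a$ can serve this site.

Buying one unit at $\omega$ costs 1. A memoryless plan assigns a probability vector $y^a$ to each word $a$. The longest common prefix of $\omega$ and a facility $u$ has length exactly $l$ with probability at least $2^{-l-1}$. In that case, facility $u$ needs capacity at least $y^{u_1\cdots u_l}_u$. The expected cost is therefore at least
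$$\sum_{l=0}^D2^{-l-1}\sum_{|a|=l}\sum_uy^a_u=\frac{D+1}2.\qquad∎$$

### B.2 Proof of Theorem 1, Part 3

Put $J=\lfloor\frac12\log_2D\rfloor$, $R=D2^J$ and $\beta=D(J-1)/4$.

*The chain.* A block of level 0 is a single *slot*. A block of level $k\ge1$ consists of $R$ consecutive *rounds*. Each round consists of $J$ blocks of level $k-1$, in positions $1,\dots,J$. The horizon is one block of level $D$, with $L=(RJ)^D\le D^{2D}$ slots.

Each round has an independent *start* in $\{1,\dots,J\}$, which is at most $j$ with probability $2^{j-J}$. The top block is *on*. Any other block is on if its parent block is on and its position is at least the start of its round. Otherwise it is *off*. Let $\pi_I$ be the probability that block $I$ is on, and let $\xi_u$ indicate that slot $u$ is on.

The state of a slot is either "on" or the level of the largest off block containing it. There are at most $D+1$ states. The current state tells which of the current rounds with an on parent have started. At most one has not, and all that is known about its start is that it exceeds the current position. Nothing is known about later rounds. So the states form a Markov chain.

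*The demands.* There is one site. Each slot $u$ has a facility with maintenance cost $1/\pi_u$. There is also an outside facility with no maintenance cost.

Write $u\prec v$ if slots $u$ and $v$ lie in different blocks of one round, with $u$ earlier. Let $I(u,v)$ be the block of that round containing $v$, and let $|I|$ be the number of slots in a block $I$. Define
$$h_{vu}=\frac{\pi_{I(u,v)}}{|I(u,v)|\,\pi_u}.$$
For a slot $v$, let $j_k$ be the position of the level-$(k-1)$ block containing it. Call $v$ *tested* if $\sum_{k=1}^D(j_k-1)\ge2\beta$. By the symmetry $j_k\mapsto J+1-j_k$, at least $L/2$ slots are tested.

Each slot $v$ occupies three periods, and only the first has a random transition.

1. The chain moves to the state of $v$, with no demand.
2. If $v$ is on, there is unit demand, which only facility $v$ can serve.
3. If $v$ is on and tested, there is demand $\beta$. It can be served by the facilities $u\prec v$, with unit sizes $h_{vu}$, or by the outside facility at cost $1/\pi_v$ per unit.

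With the initial period and a final maintenance period, $T=3L+2$.

*A multistage plan of cost at most $2L$.* Buy one unit at each on slot, which has expected cost $L$. Use the outside facility for any shortfall. For a block $I$, let
$$W_I=\frac{\pi_I}{|I|}\sum_{u\in I}\frac{\xi_u}{\pi_u}.$$
Given that $I$ is on, $W_I$ has mean 1. We claim that its second moment is at most 2. This is clear at level 0. At a higher level, $W_I$ is an average of $R$ independent copies of $\frac1J\sum_j2^{J-j}W_{I_j}$, where $I_1,\dots,I_J$ form a round. By convexity and induction, each copy has second moment at most
$$\frac1J\sum_{j=1}^J4^{J-j}\cdot2^{j-J}\cdot2\le2^J.$$
So the second moment of $W_I$ is at most $1+2^J/R\le2$.

Now condition on a tested slot $v$ being on. Let $I_{k,g}$ be the block $g$ positions before the level-$(k-1)$ block containing $v$. The installed units can serve the amount
$$Y=\sum_{u\prec v}h_{vu}\xi_u=\sum_{k=1}^DY_k,\qquad Y_k=\sum_{g=1}^{j_k-1}2^gW_{I_{k,g}}.$$
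The conditioning restricts the $D$ starts above $v$ separately, and given it the $Y_k$ depend on disjoint sets of starts. So they are independent. The block $I_{k,g}$ is on with probability $2^{-g}$. Hence $\mathbb EY_k=j_k-1$, and Cauchy–Schwarz gives
$$\mathbb EY_k^2\le(j_k-1)\sum_{g=1}^{j_k-1}2^{g+1}\le2^{J+1}\,\mathbb EY_k.$$
Let $\epsilon=2^{-J-2}$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields $\mathbb Ee^{-\epsilon Y_k}\le\exp(-\frac34\epsilon\,\mathbb EY_k)$. Since $\mathbb EY\ge2\beta$, Markov's inequality gives $\mathbb P(Y<\beta)\le e^{-\epsilon\beta/2}$. The unconditional expected outside cost at $v$ is thus at most
$$\beta e^{-\epsilon\beta/2}\le D^2e^{-\sqrt D/32}\le1$$
for large $D$. Therefore $z^{MS}\le2L$.

*Every memoryless plan costs at least $L\beta/8$.* In the third period of a slot, only one arc leaves the on state. For each tested $v$, a memoryless plan therefore fixes capacity requirements $X^v_u\ge0$ and an outside amount $\zeta_v\ge0$ with
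$$\sum_{u\prec v}h_{vu}X^v_u+\zeta_v=\beta.\tag{8}$$
Set $X^v=0$ and $\zeta_v=0$ for untested slots. The expected cost is at least
$$\sum_v\zeta_v+\sum_u\frac1{\pi_u}\,\mathbb E\max_{v\succ u}\xi_vX^v_u.\tag{9}$$

Inside an on block $I$, select an on slot as follows. Choose uniformly among the rounds with start 1, choose a uniform position in that round, and recurse. At each level, no such round exists with probability $(1-2^{1-J})^R\le e^{-2D}$. So the selection succeeds with probability at least $1/2$. By symmetry, the selected slot is uniform in $I$ given success.

Fix $u$. For each block $I$ of the form $I(u,v)$, consider the event that $I$ is the first on block of its round. It has probability $\pi_I/2$, because $I$ is not in position 1, and it is independent of the starts inside $I$. These events are disjoint, since each determines the largest off block containing $u$ and the start of that block's round. Applying the selection inside $I$ on each event gives
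$$\frac1{\pi_u}\,\mathbb E\max_{v\succ u}\xi_vX^v_u\ge\sum_I\frac{\pi_I}{4|I|\pi_u}\sum_{v\in I}X^v_u=\frac14\sum_{v\succ u}h_{vu}X^v_u.$$
By (8) and (9), $z^{ML}_{LP}\ge L\beta/8$. The ratio is at least $\beta/16=D(J-1)/64$. ∎

### B.3 Proof of Corollary 1

The upper bounds follow from Theorem 2 and Proposition 1. When $S=1$ we have $\pi_{\min}=1$, so $\bar\gamma=2$.

Any instance can be extended by periods without demand or cost. Part 1 of Theorem 1 therefore gives $\gamma(1,T)\ge2$ for $T\ge3$. Taking the largest admissible $D$ in parts 2 and 3 gives, respectively,
$$\gamma(S,T)=\Omega\big(\min\{T,\log S\}\big),\qquad\gamma(S,T)=\Omega\big(\min\{S\log(2S),\log T\}\big).$$
If no $D$ is admissible, the corresponding minimum is bounded and $\gamma\ge1$ suffices. Since $\log(ST)\le2\log\max\{S,T\}$, the first estimate proves the claim for $T<S$, and the second proves it for $T\ge S$.

Finally, multiply all demands by a large integer. This scales $z^{ML}_{LP}$ and the exhibited integer plans by the same factor and leaves $\Delta$ unchanged. So the lower bounds also apply to the inequality $z^{ML}\le\gamma z^{MS}+\Delta$. ∎
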